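# A Sharp Threshold for Ignoring the Sample Mean in Estimation of a Normal Covariance Matrix in High and Low Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a normal linear model with $p$ responses, $m$ regressors and $n$ residual degrees of freedom, the covariance matrix is usually estimated from the residual matrix $V$ alone. We ask when such an estimator, assumed to have finite risk, can be admissible under the Stein loss. For every order of $n$, $p$ and $m$, the linear shrinkage estimator $(V+\Psi)/k$ with fixed $\Psi$ is admissible if and only if $\Psi$ is positive definite and $k\ge n+p-1+mp$. Under a local boundedness condition, any estimator based on $V$ that divides a dominant eigenvalue by asymptotically less than this constant is inadmissible. For $n\ge p$, every minimax estimator based on $V$ is inadmissible. In all dimensions, every scale-equivariant estimator based on $V$ is dominated by an explicit estimator.

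*AMS 2020 subject classifications:* Primary 62C15, 62H12; Secondary 62C10, 62C20.

*Key words and phrases:* admissibility, high dimension, inverse Wishart prior, minimaxity, nuisance parameter, Stein loss.

## 1 Introduction

Stein (1964) discovered that a sample mean with an unknown expectation carries usable information about a normal variance. For a covariance matrix, Sinha and Ghosh (1987) and Perron (1990) used this information to improve on the unbiased estimator, and Kubokawa and Srivastava (2003) improved on the minimax estimator of James and Stein (1961). Yuasa and Kubokawa (2021) gave generalized Bayes improvements in closed form. Building on Kubokawa and Tsai (2006), Tsukuma and Kubokawa (2014) obtained truncation rules valid in both high and low dimensions. Their simulations indicate that the sample mean also helps the estimator of Dey and Srinivasan (1985), but they had no proof.

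These results concern particular estimators or invariant classes. To our knowledge, they leave open the underlying question for $p\ge2$: which covariance estimators can ignore the sample mean and remain admissible?

Consider the canonical model in which the rows of the $m\times p$ matrix $X$ and the $n\times p$ matrix $Y$ are independent, with
$$X_i\sim\mathcal N_p(\theta_i,\Sigma),\qquad Y_j\sim\mathcal N_p(0,\Sigma).\tag{1.1}$$
Here $n,p,m\ge1$, and $\Theta=(\theta_1,\dots,\theta_m)^\top$ and $\Sigma>0$ are unknown. Put $V=Y^\top Y$ and $K=\Sigma^{-1}$. Estimators are positive definite, and are compared through their risk $R$ under the Stein loss
$$L(\delta,\Sigma)=\operatorname{tr}K\delta-\log|K\delta|-p.\tag{1.2}$$
We call $\delta$ a *residual estimator* if it depends only on $V$ and has finite risk for every $\Sigma$. Admissibility always refers to the class of all estimators based on $(X,Y)$. Our results are as follows.

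(1) For all $n,p,m$, a residual estimator with locally bounded inverse is inadmissible if its divisor for a dominant eigenvalue of $V$ is asymptotically below
$$n+p-1+mp.\tag{1.3}$$
No invariance or Bayes representation is assumed (Theorem 3.2 and Corollary 3.1).

(2) The constant is sharp. For fixed $\Psi\ge0$, the estimator $(V+\Psi)/k$ is admissible exactly when $\Psi>0$ and $k$ is at least (1.3) (Theorem 3.4). Thus an inverse Wishart prior with $\nu$ degrees of freedom, combined with a flat prior on $\Theta$, gives an admissible estimator exactly when $\nu\ge(m+1)p-1$.

(3) For $n\ge p$, no minimax residual estimator is admissible (Theorem 4.2). For orthogonally invariant generalized Bayes estimators with bounded risk, we also give a two-sided criterion (Theorem 4.1).

(4) For all $n,p,m$, every scale-equivariant residual estimator has an explicit improvement (Theorem 2.1).

The term $mp$ in (1.3) is a multivariate effect. When one eigenvalue is large, only $m$ coordinates of $X$ have a large variance, so analogy with Stein's argument suggests the threshold $n+p-1+m$. However, the leading eigenvector can point in any direction, and the proof shows that all $mp$ coordinates then count. The inadmissibility proofs in (1)–(3) rest on a separation argument and do not display the dominating estimator.

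Section 2 treats scale-equivariant estimators. Section 3 establishes a key inequality and derives the threshold. Section 4 deals with bounded risk and minimaxity. Section 5 extends the results to mixed models and, in part, to the intrinsic loss of Tsukuma and Kubokawa (2014).

## 2 Truncation of Scale-Equivariant Estimators

Let $S=V+X^\top X$ and $N=(n+m)p$. The following lemma is Stein's (1964) conditioning argument, applied to scalar multiplication.

**Lemma 2.1** *Suppose that $\tau(X,Y)\ge0$ satisfies $\tau(cX,cY)=\tau(-X,Y)=\tau(X,Y)$ for $c>0$. Then $E[\tau\operatorname{tr}KS]\ge N E[\tau]$.*

**Proof.** Write $(X,Y)=r\omega$ in polar coordinates on $\mathbb R^N$. Then $\operatorname{tr}KS=r^2\alpha(\omega)$ with $\alpha>0$. After averaging over the sign of $X$, the density of $r$ given $\omega$ is proportional to $r^{N-1}e^{-r^2\alpha/2}\cosh(r\beta)$ for some $\beta(\omega)$. Integration by parts gives
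$$\int_0^\infty(r^2\alpha-N)r^{N-1}e^{-r^2\alpha/2}\cosh(r\beta)\,dr=\int_0^\infty r^Ne^{-r^2\alpha/2}\beta\sinh(r\beta)\,dr\ge0.\qquad\square$$

**Theorem 2.1** *Every residual estimator with $\delta(cV)=c\,\delta(V)$ for $c>0$ is inadmissible. Specifically:*

(a) *If $\Pr(\operatorname{tr}\delta^{-1}V<N)>0$, then $\delta$ is dominated by $\delta-\tau S$, where $\tau$ maximizes $N\tau+\log|\delta-\tau S|$ subject to $\tau\ge0$ and $\delta-\tau S>0$.*

(b) *Otherwise $\delta$ is dominated by $\delta+\tau_0V$, where $\tau_0=1/(np)-1/N$.*

**Proof.** In (a), the maximizer is unique by strict concavity, and it satisfies the assumptions of Lemma 2.1. Since $\tau\operatorname{tr}KS\le\operatorname{tr}K\delta$ is integrable, the reduction in risk is
$$E[\tau\operatorname{tr}KS+\log|I-\tau\delta^{-1}S|]\ge E[N\tau+\log|I-\tau\delta^{-1}S|].$$
The last integrand is nonnegative. It is positive when $\operatorname{tr}\delta^{-1}S<N$, which has positive probability because $X$ can be arbitrarily small.

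In (b), $|I+\tau_0\delta^{-1}V|\ge1+\tau_0N$ almost surely. The risk therefore changes by at most $1-np/N+\log(np/N)<0$. $\square$

For $n\ge p$, the James–Stein and Dey–Srinivasan estimators satisfy $\operatorname{tr}\delta^{-1}V=np$, so (a) applies to both.

## 3 The Threshold for Admissibility

### 3.1 Notations and preliminaries

Throughout, $\|\cdot\|$ is the Frobenius norm and $C$ is a constant that may change between occurrences. Let $q=n\wedge p$, and let
$$c_i=n+p-2i+1\qquad(i=1,\dots,q)$$
be the James–Stein constants. Almost every $Y$ has a singular value decomposition $Y=P\operatorname{diag}(\ell_i^{1/2})H^\top$, with $\ell_1>\dots>\ell_q>0$ and $H=(h_1,\dots,h_q)$. In these coordinates,
$$dY=C\prod_i\ell_i^{(|n-p|-1)/2}\prod_{i<j}(\ell_i-\ell_j)\,d\ell\,dP\,dH,\tag{3.1}$$
where $dP$ and $dH$ are invariant measures.

Let $\mathcal W$ be the set of nonzero $\gamma\in\mathbb R^q$ with $\gamma_1\ge\dots\ge\gamma_q$. The *ray* from $Y$ in direction $\gamma\in\mathcal W$ is
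$$Y_s=P\operatorname{diag}(\ell_i^{1/2}e^{\gamma_is/2})H^\top,\qquad s\ge0.$$
For $i<j$ we have $\ell_ie^{\gamma_is}-\ell_je^{\gamma_js}\ge e^{\gamma_is}(\ell_i-\ell_j)$. Hence (3.1) gives, for any function $g\ge0$,
$$e^{s\sum_i\gamma_ic_i/2}\int g(Y_s)\,dY\le\int g(Y)\,dY.\tag{3.2}$$

Fix a residual estimator $\delta$. Define its *divisors* and their accumulated excess by
$$k_i(Y)=\ell_i\,h_i^\top\delta^{-1}h_i,\qquad A_\gamma(s,Y)=\int_0^s\sum_i\gamma_i\{k_i(Y_r)-c_i\}\,dr.$$
If $h_i$ is an eigenvector of $\delta$, the corresponding eigenvalue is $\ell_i/k_i$.

Let $f(Y|\Sigma)$ be the density of $Y$. For a measure $\mu$ on the positive definite matrices, put
$$f_\mu=\int f(Y|\Sigma)\,d\mu,\qquad J_\mu=\frac1{f_\mu}\int Kf(Y|\Sigma)\,d\mu,$$
$$\xi_\mu=\|\delta^{1/2}J_\mu\delta^{1/2}-I\|,\qquad\rho(\mu)=\int f_\mu\,(\xi_\mu\wedge\xi_\mu^2)\,dY.$$
The Bayes estimator based on $V$ is $J_\mu^{-1}$, so $\rho(\mu)$ measures how far $\delta$ is from being Bayes against $\mu$. For finitely supported $\mu$,
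$$\nabla_Yf_\mu=-f_\mu YJ_\mu,\qquad\frac{d}{ds}\log f_\mu(Y_s)=-\frac12\sum_i\gamma_i\ell_ie^{\gamma_is}h_i^\top J_\mu(Y_s)h_i.\tag{3.3}$$

Finally, let $G$ be a finitely supported measure on the pairs $(\Theta,\Sigma)$. For a $p\times p$ matrix $T>0$, define
$$\mu_T(d\Sigma)=\int_\Theta|T+\Sigma|^{-m/2}\exp\{-\tfrac12\operatorname{tr}\Theta(T+\Sigma)^{-1}\Theta^\top\}\,G(d\Theta,d\Sigma).\tag{3.4}$$
The integrand equals $|T|^{-m/2}E_{\Theta,\Sigma}[e_T(X)]$, where $e_T(X)=\exp(-\frac12\operatorname{tr}XT^{-1}X^\top)$.

The first lemma adapts the necessary condition for admissibility of Stein (1955) and Farrell (1968).

**Lemma 3.1** *Suppose that $\delta$ is admissible. For every $\varepsilon>0$ there is a finitely supported $G$, with mass at least one at $(0,I)$, such that $\rho(\mu_T)\le\varepsilon|T|^{-m/2}$ for all $T>0$.*

**Proof.** Let $\mathcal B$ be the set of measurable symmetric matrix functions $\Gamma(X,Y)$ with $\|\Gamma\|\le1/2$. It is convex and weak\* compact in $L^\infty$. Put $\delta_\Gamma=\delta^{1/2}(I+\Gamma)\delta^{1/2}$. Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$,
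$$L(\delta_\Gamma,\Sigma)-L(\delta,\Sigma)\le\operatorname{tr}(\delta^{1/2}K\delta^{1/2}-I)\Gamma+\|\Gamma\|^2.\tag{3.5}$$
Denote by $\Delta_\omega(\Gamma)$ the expectation of the right side at $\omega=(\Theta,\Sigma)$. Finite risk implies $E[\operatorname{tr}K\delta]<\infty$, so $\Delta_\omega$ is finite, convex and weak\* lower semicontinuous.

Let $\omega_0=(0,I)$. By admissibility, no $\Gamma\in\mathcal B$ satisfies $\Delta_{\omega_0}\le-\varepsilon/4$ together with $\Delta_\omega\le0$ for all $\omega$. By compactness, finitely many points $\omega_1,\dots,\omega_r$ already make these constraints incompatible.

Consider the vectors lying coordinatewise above $(\Delta_{\omega_0}+\varepsilon/4,\Delta_{\omega_1},\dots,\Delta_{\omega_r})$ for some $\Gamma\in\mathcal B$. They form a closed convex set that misses the origin. Separation yields $w_i\ge0$ with
$$w_0\varepsilon/4+\sum_{i=0}^rw_i\Delta_{\omega_i}(\Gamma)>0\qquad(\Gamma\in\mathcal B).$$
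The choice $\Gamma=0$ shows that $w_0>0$. Let $G$ place mass $w_i/w_0$ at $\omega_i$. Given $T$, take
$$\Gamma=-e_T(X)\,\frac{\delta^{1/2}J_{\mu_T}\delta^{1/2}-I}{2(1\vee\xi_{\mu_T})}.$$
Using $e_T^2\le e_T$ and the independence of $X$ and $Y$, we get
$$-\varepsilon/4<\int\Delta_\omega(\Gamma)\,dG\le-|T|^{m/2}\rho(\mu_T)/4.\qquad\square$$

The next two lemmas show that a small value of $\rho(\mu)$ nearly determines $f_\mu$ up to a constant, first on a ball and then along rays. All measures in them are finitely supported.

**Lemma 3.2** *Let $\delta^{-1}$ be bounded on an open ball $Q\subset\mathbb R^{n\times p}$. Suppose that $\rho(\alpha_j)\to0$, $\rho(\alpha_j')\to0$, $\int_Qf_{\alpha_j}=1$ and $\int_Qf_{\alpha_j'}\le\beta$. Then, along a subsequence, $f_{\alpha_j}\to F$ and $f_{\alpha_j'}\to\beta'F$ almost everywhere on $Q$. Here $F$ is positive and continuous, and $\beta'\le\beta$ is a constant.*

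**Proof.** By (3.3), $\|\nabla f_\mu+f_\mu Y\delta^{-1}\|\le Cf_\mu\xi_\mu$ on $Q$. Also,
$$\int_Qf_\mu\xi_\mu\le\rho(\mu)+\Big\{\rho(\mu)\int_Qf_\mu\Big\}^{1/2}.$$
Both sequences are therefore bounded in $W^{1,1}(Q)$. By Rellich's theorem they converge along a subsequence, in $L^1(Q)$ and almost everywhere, to weak solutions of $\nabla F=-FY\delta^{-1}$.

The coefficient $Y\delta^{-1}$ is bounded, so repeated Sobolev embedding shows that every solution is Lipschitz. By Gronwall's inequality, a solution that vanishes at one point vanishes everywhere. Hence the first limit is positive and the second is a multiple of it. Integration over $Q$ gives $\beta'\le\beta$. $\square$

**Lemma 3.3** *Let $a\in\mathbb R$ and $\theta>0$. Suppose that, for $Y$ in a set $\mathcal E$ and all $s\ge0$,*
$$\sum_i|\gamma_i|k_i(Y_s)\le C_0,\qquad A_\gamma(s,Y)\le(a-2\theta)s+C_0.\tag{3.6}$$
*Suppose also that $f_{\alpha_j}\to F<\infty$ almost everywhere on $\mathcal E$, and that $\rho(\alpha_j)\int_0^{s_j}e^{as/2}ds\to0$, where $0<s_j\le\infty$. Put*
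$$F_j(s,Y)=f_{\alpha_j}(Y_s)\exp\Big\{\frac12A_\gamma(s,Y)+\frac s2\sum_i\gamma_ic_i\Big\}.$$
*Then, along a subsequence, $\sup_{s<s_j}|F_j(s,Y)-F(Y)|\to0$ for almost every $Y\in\mathcal E$. If moreover $F(Y)>0$, the length of $\{s<s_j:\xi_{\alpha_j}(Y_s)>1\}$ tends to zero.*

**Proof.** Write $\xi=\xi_{\alpha_j}(Y_s)$ and $Z_j(Y)=\int_0^{s_j}e^{\theta s}F_j\,(\xi\wedge\xi^2)\,ds$. By (3.2) and (3.6),
$$\int_{\mathcal E}Z_j\,dY\le e^{C_0/2}\rho(\alpha_j)\int_0^{s_j}e^{as/2}ds\to0.$$
Thus $Z_j\to0$ almost everywhere along a subsequence.

Since $|h^\top(J_{\alpha_j}-\delta^{-1})h|\le\xi\,h^\top\delta^{-1}h$ for every vector $h$, (3.3) gives $|\partial_sF_j|\le C_0F_j\xi/2$. Fix $s<s_j$, and let $\bar F$ be the maximum of $F_j(\cdot,Y)$ on $[0,s]$. Splitting the integral at $\xi=1$ and using the Cauchy–Schwarz inequality, we obtain
$$\max_{r\le s}|F_j(r,Y)-f_{\alpha_j}(Y)|\le\frac{C_0}2\big\{Z_j+(Z_j\bar F/\theta)^{1/2}\big\}.$$
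This bounds $\bar F$ uniformly in $s$ and large $j$, and then proves the first assertion. For large $j$, the length in the second assertion is at most $2Z_j/F(Y)$. $\square$

### 3.2 A key inequality

The following inequality says that enlarging $T$ can hardly reduce $f_{\mu_T}$ if the enlargement is in a direction of small posterior precision. It is a relative of the matrix Harnack inequality for the heat equation (Hamilton (1993)).

**Theorem 3.1** *For every nonzero finitely supported $G$, every $T>0$, all $b,v\in\mathbb R^p$ and all $Y$,*
$$\frac{f_{\mu_{T+bb^\top}}(Y)}{f_{\mu_T}(Y)}\ge1-\frac m2\Big\{v^\top J_{\mu_T}(Y)v+(b-v)^\top T^{-1}(b-v)\Big\}.$$

**Proof.** Replace $T$ by $T+bb^\top$ in (3.4). The exponential factor does not decrease. The determinant factor is multiplied by $(1+x)^{-m/2}\ge1-mx/2$, where
$$x=b^\top(T+\Sigma)^{-1}b=\sup_y\{2b^\top y-y^\top(T+\Sigma)y\}\le v^\top Kv+(b-v)^\top T^{-1}(b-v).$$
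Multiply by $f(Y|\Sigma)$ and integrate. $\square$

### 3.3 A condition for inadmissibility

**Theorem 3.2** *Let $n,p,m$ be arbitrary, and let $\delta$ be a residual estimator with $\delta^{-1}$ bounded on an open ball $Q\subset\mathbb R^{n\times p}$. Suppose that for some $\gamma\in\mathcal W$ the following hold on a subset of $Q$ of positive measure:*

(a) $\sup_{s\ge0}\sum_i|\gamma_i|k_i(Y_s)<\infty$;

(b) $\limsup_{s\to\infty}A_\gamma(s,Y)/s<mp\,(\gamma_1\vee0)$.

*Then $\delta$ is inadmissible.*

**Proof.** Assume that $\delta$ is admissible. Take $1>\varepsilon_j\to0$, and let $\mu_{j,T}$ be the corresponding measures from Lemma 3.1. Put $w_j(T)=\int_Qf_{\mu_{j,T}}\,dY$. The mass at $(0,I)$ ensures that $w_j(I)\ge w_*$ for a constant $w_*>0$.

Suppose first that $\gamma_1>0$, and rescale so that $\gamma_1=1$. By (a) and (b), condition (3.6) holds on a set $\mathcal E\subset Q$ of positive measure, for some $0<a<mp$ and $\theta>0$.

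*Step 1: choice of $T$.* Let $\eta=(mp-a)/(2p)$, so that $0<\eta<m/2$. For fixed $j$, the function $w_j(T)$ is continuous and is $O(|T|^{-m/2})$. Hence $|T|^\eta w_j(T)$ attains its maximum over $T\ge I$ at some $T_j$, and $w_j(T_j)\ge w_*|T_j|^{-\eta}$. Let $\lambda_j\ge1$ be the smallest eigenvalue of $T_j$. For every $T\ge T_j$,
$$\frac{\rho(\mu_{j,T})}{w_j(T_j)}\le C\varepsilon_j|T_j|^{\eta-m/2}=C\varepsilon_j|T_j|^{-a/(2p)}\le C\varepsilon_j\lambda_j^{-a/2}.\tag{3.7}$$

*Step 2: choice of a direction.* Consider the image of Lebesgue measure on $\mathcal E$ under $Y\mapsto\pm h_1(Y)$. It gives no mass to any hyperplane, so its support contains a basis $u_1,\dots,u_p$ of unit vectors. Then $\sum_iu_i^\top T_j^{-1}u_i$ is at least a fixed positive multiple of $1/\lambda_j$. Along a subsequence, one of these vectors, say $u$, satisfies $\lambda_ju^\top T_j^{-1}u\ge c>0$.

Put $T_j'=T_j+\lambda_juu^\top$. Then $|T_j'|\ge(1+c)|T_j|$, and the choice of $T_j$ gives
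$$w_j(T_j')\le\beta\,w_j(T_j),\qquad\beta=(1+c)^{-\eta}<1.$$
Apply Lemma 3.2 to $\alpha_j=\mu_{j,T_j}/w_j(T_j)$ and $\alpha_j'=\mu_{j,T_j'}/w_j(T_j)$. The limits are $F>0$ and $\beta'F$, with $\beta'<1$.

*Step 3: moving along the rays.* Let $e^{s_j}=\lambda_j\varepsilon_j^{-1/a}$. By (3.7), both $\rho(\alpha_j)e^{as_j/2}$ and $\rho(\alpha_j')e^{as_j/2}$ are $O(\varepsilon_j^{1/2})$. Thus Lemma 3.3 applies to both sequences. For almost every $Y\in\mathcal E$ and large $j$, we can choose $r_j\in(s_j-1,s_j)$ with $\xi_{\alpha_j}(Y_{r_j})\le1$, and
$$f_{\alpha_j'}(Y_{r_j})/f_{\alpha_j}(Y_{r_j})\to\beta'.$$
At these points $J_{\alpha_j}\le2\delta^{-1}$, so
$$\lambda_j\,h_1^\top J_{\alpha_j}(Y_{r_j})h_1\le\frac{2C_0\lambda_j}{\ell_1e^{r_j}}\to0.$$

Now use Theorem 3.1 at $Y_{r_j}$, with $b=\lambda_j^{1/2}u$ and $v=\pm\lambda_j^{1/2}h_1$. Since $\lambda_jT_j^{-1}\le I$, the limit is
$$\beta'\ge1-\frac m2\min_\pm\|u\pm h_1(Y)\|^2\quad\text{for almost every }Y\in\mathcal E.$$
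The vector $u$ belongs to the support considered in Step 2, so this forces $\beta'\ge1$, a contradiction.

Suppose next that $\gamma_1\le0$. Then (3.6) holds with $a<0$ on a set $\mathcal E\subset Q$ of positive measure. Apply Lemmas 3.2 and 3.3 with $\alpha_j=\alpha_j'=\mu_{j,I}/w_j(I)$ and $s_j=\infty$. For some $j$, we have $\inf_rF_j(r,Y)>0$ on a subset of $\mathcal E$ of positive measure. By (3.2) and (3.6),
$$\int f_{\alpha_j}\,dY\ge e^{-(as+C_0)/2}\int_{\mathcal E}\inf_rF_j(r,Y)\,dY$$
for all $s$. Letting $s\to\infty$ contradicts the finiteness of $\alpha_j$. $\square$

The direction $\gamma=(1,0,\dots,0)$ gives the threshold (1.3).

**Corollary 3.1** *Let $\delta$ be a residual estimator with $\delta^{-1}$ locally bounded on the matrices $Y$ of full rank. Let $\ell_1\to\infty$, keeping the eigenvectors and the other eigenvalues of $V$ fixed. If $\limsup k_1<n+p-1+mp$ for a set of starting points of positive measure, then $\delta$ is inadmissible.*

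### 3.4 A condition for admissibility

Let $\sigma_1$ be the largest eigenvalue of $\Sigma$. The next proof combines Blyth's (1951) method with a device of Lehmann and Stein (1948) and Kiefer and Schwartz (1965): a normal prior on $\Theta$ can make the law of $X$ free of $\Sigma$.

**Theorem 3.3** *Let $n,p,m$ be arbitrary. Let $\delta=J_\pi^{-1}$ be a residual estimator that is Bayes against a probability measure $\pi$. Then $\delta$ is admissible if either of the following holds:*

(a) $\int(1+\sigma_1)^{mp/2}R(\delta,\Sigma)\,d\pi<\infty$;

(b) *$E[L(\delta,\Sigma)\mid Y]$ is bounded, and $E[(1+\operatorname{tr}K\delta)1(\sigma_1>t)]=O(t^{-mp/2})$ as $t\to\infty$, under the joint law of $(\Sigma,Y)$.*

**Proof.** Let $\delta'(X,Y)$ have risk nowhere larger than that of $\delta$, and put $D=L(\delta',\delta)\ge0$. We show that $D=0$ almost everywhere. Note that
$$L(\delta',\Sigma)-L(\delta,\Sigma)=\operatorname{tr}(K-\delta^{-1})(\delta'-\delta)+D.\tag{3.8}$$

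Let $R_t(\Sigma)$ be the expected loss of $\delta'$ when $X$ is independent of $Y$ and has independent $\mathcal N(0,t)$ entries. If $\sigma_1\le t$, averaging over $\theta_i\sim\mathcal N_p(0,tI-\Sigma)$ shows that
$$R_t(\Sigma)\le R(\delta,\Sigma).\tag{3.9}$$
Write $dM=f_\pi(Y)\,dY\,dX$ and $e_t=e_{tI}(X)$.

(a) If $\sigma_1>t$, comparison of normal densities gives $R_t(\Sigma)\le(\sigma_1/t)^{mp/2}R_{\sigma_1}(\Sigma)$. Since $E[K|Y]=\delta^{-1}$, (3.8) and (3.9) yield
$$\int e_tD\,dM=Ct^{mp/2}\int\{R_t(\Sigma)-R(\delta,\Sigma)\}\,d\pi\le C\int_{\sigma_1>t}\sigma_1^{mp/2}R(\delta,\Sigma)\,d\pi.$$
The right side tends to zero, while $e_t\uparrow1$.

(b) Put $N_t(Y)=E[(1+\operatorname{tr}K\delta)1(\sigma_1>t)\mid Y]$. Then $N_t\le1+p$ and $N_t\downarrow0$. By assumption, $\int e_tN_t\,dM$ is bounded for $t\ge1$. Let
$$g_t(X,Y)=E[\{L(\delta',\Sigma)-L(\delta,\Sigma)\}1(\sigma_1\le t)\mid Y],$$
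where $X$ is held fixed. By (3.9), $\int e_tg_t\,dM\le0$.

The operator norm of $\delta^{-1/2}\delta'\delta^{-1/2}-I$ is at most $C(D+D^{1/2})$. Hence (3.8) gives
$$g_t\ge D-C_1N_t(D+D^{1/2}).\tag{3.10}$$
Where $C_1N_t\le1/2$, this implies $g_t\ge D/4-C_1N_t/2$. Elsewhere, $g_t\ge-E[L(\delta,\Sigma)|Y]\ge-CN_t$. Consequently $\int e_tD\,1(C_1N_t\le1/2)\,dM$ is bounded, and monotone convergence shows that $\int D\,dM<\infty$.

Dominated convergence now gives $\int N_tD\,dM\to0$. Integrating (3.10), we conclude that
$$\int e_tD\,dM\le C_1\int N_tD\,dM+C_1\Big(\int e_tN_t\,dM\int N_tD\,dM\Big)^{1/2}\to0.\qquad\square$$

### 3.5 Linear shrinkage estimators

The two conditions meet exactly for linear estimators. The result is a counterpart, for a covariance matrix with nuisance means, of Cohen's (1966) classification of linear estimators of a mean vector.

**Theorem 3.4** *Let $n,p,m$ be arbitrary. Let $k>0$ and $\Psi\ge0$ be fixed, with $V+\Psi$ almost surely nonsingular. Then $\delta=(V+\Psi)/k$ is admissible if and only if*
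$$\Psi>0\quad\text{and}\quad k\ge n+p-1+mp.$$

**Proof.** The risk is finite because $|V+\Psi|$ is a nonzero polynomial in $Y$. Since $V+\Psi\ge\ell_1h_1h_1^\top$, we have $k_1\le k$. If $k<c_1+mp$, Theorem 3.2 applies with $\gamma=(1,0,\dots,0)$ and a small ball $Q$ around a point where $V+\Psi>0$.

Now let $k\ge c_1+mp$. Suppose that $\Psi u=0$ for some $u\ne0$, and put $\Delta=Vuu^\top V/(u^\top Vu)$. Then $\operatorname{tr}\delta^{-1}\Delta=k$. Reducing to $\Sigma=I$ and $u=(1,0,\dots,0)^\top$ shows that
$$E[\operatorname{tr}K\Delta]=E\Big[V_{11}+\sum_{j>1}V_{1j}^2/V_{11}\Big]=c_1.$$
Adding $\tau\Delta$ to $\delta$ thus changes the risk by $\tau c_1-\log(1+\tau k)$, which is negative for small $\tau>0$.

If $\Psi>0$, put $\nu=k-n\ge p-1+mp$ and take the prior $K\sim\mathcal W_p(\nu,\Psi^{-1})$. The posterior is $\mathcal W_p(k,(V+\Psi)^{-1})$, so $\delta$ is Bayes and its posterior expected loss is constant. After a linear transformation we may assume $\Psi=I$. Then $E[\operatorname{tr}K\delta|\Sigma]=(np+\operatorname{tr}K)/k$, and the eigenvalues of $K$ have density proportional to
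$$\prod_ix_i^{(\nu-p-1)/2}e^{-x_i/2}\prod_{i<j}|x_i-x_j|.$$
Integration over $\min_ix_i<1/t$ gives $E[(1+\operatorname{tr}K\delta)1(\sigma_1>t)]=O(t^{-(\nu-p+1)/2})$. Theorem 3.3(b) applies. $\square$

For example, with one unknown mean vector, the common choice $\nu=p+1$ is inadmissible for $p\ge3$, and $\nu=p+2$ is inadmissible for $p\ge4$. Both estimators are unique proper Bayes rules, and hence admissible, when only $V$ is observed.

## 4 Estimators with Bounded Risk

In this section $n\ge p$. As in Brown's (1971) theory for a normal mean, bounded risk makes the logarithm of the marginal density Lipschitz.

**Lemma 4.1** *Suppose that $R(\delta,\Sigma)\le r$ for all $\Sigma$, and that $\delta(V)^{-1}=-2\nabla\phi(V)$ almost everywhere, for a finite convex function $\phi$ on $V>0$. Then there is $C_*=C_*(r,n,p)$ such that $\operatorname{tr}\delta^{-1}V\le C_*$ almost everywhere, and*
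$$|\phi(V')-\phi(V)|\le C_*t/2\quad\text{whenever }e^{-t}V\le V'\le e^tV.\tag{4.1}$$

**Proof.** Let the gradient identity hold at $V_0$. Under $\Sigma=V_0$, the event $V\le V_0/2$ has a probability $p_0>0$ depending only on $(n,p)$. So there is a point $V_1\le V_0/2$ at which the identity holds and $L(\delta(V_1),V_0)\le r/p_0$. This bounds $\operatorname{tr}\delta(V_1)^{-1}V_0$ in terms of $(r,n,p)$. By monotonicity of $\nabla\phi$,
$$\tfrac12\operatorname{tr}\delta(V_0)^{-1}V_0\le\operatorname{tr}\delta(V_0)^{-1}(V_0-V_1)\le\operatorname{tr}\delta(V_1)^{-1}(V_0-V_1)\le\operatorname{tr}\delta(V_1)^{-1}V_0.$$
This proves the first assertion. Integration and continuity give $\phi(e^tV)\ge\phi(V)-C_*t/2$ for $t\ge0$. Since $\phi$ is nonincreasing in the Loewner order, (4.1) follows. $\square$

### 4.1 A criterion for orthogonally invariant estimators

**Theorem 4.1** *Let $n\ge p$. Let $\delta=J_\pi^{-1}$, where $\pi$ is a possibly improper prior with $f_\pi<\infty$ for $V>0$. Suppose that $\delta$ has bounded risk and that $\delta(OVO^\top)=O\delta(V)O^\top$ for orthogonal $O$. Then the lower and upper limits $\underline A(\gamma)$ and $\overline A(\gamma)$ of $A_\gamma(s,Y)/s$ as $s\to\infty$ do not depend on $Y$, and:*

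(a) *$\delta$ is admissible if $\underline A(\gamma)>mp(\gamma_1\vee0)$ for every $\gamma\in\mathcal W$;*

(b) *$\delta$ is inadmissible if $\overline A(\gamma)<mp(\gamma_1\vee0)$ for some $\gamma\in\mathcal W$.*

**Proof.** As a function of $V$, $\phi=\log f_\pi$ is convex and satisfies $\delta^{-1}=-2\nabla\phi$. It is orthogonally invariant, because $\phi(OVO^\top)-\phi(V)$ has zero gradient and vanishes at $I$. Put $\phi_0(x)=\phi(\operatorname{diag}(e^{x_i}))$. By (4.1),
$$A_\gamma(s,Y)=-2\phi_0(s\gamma)-s\sum_i\gamma_ic_i+O(1)$$
for fixed $Y$. This proves the first statement. Part (b) follows from Lemma 4.1 and Theorem 3.2.

For (a), the functions $\gamma\mapsto\phi_0(s\gamma)/s$ are Lipschitz uniformly in $s$. The unit vectors in $\mathcal W$ form a compact set, so there is $\varepsilon>0$ with
$$2\phi_0(x)+\sum_ic_ix_i\le C-mp(x_1\vee0)-\varepsilon\|x\|\qquad(x_1\ge\dots\ge x_p).$$
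In the coordinates $x_i=\log\ell_i$, the Jacobian (3.1) is at most $C\exp(\sum_ic_ix_i/2)$. Hence $\int(1\vee\ell_1)^{mp/2}f_\pi\,dY<\infty$, and in particular $\pi$ is finite. Given $\Sigma$, the eigenvalue $\ell_1$ is stochastically at least $\sigma_1\chi_n^2$, so $\int\sigma_1^{mp/2}d\pi<\infty$. Theorem 3.3(a) applies. $\square$

When the limits exist, only the case of equality is left undecided.

### 4.2 Minimax estimators

Let $\mathcal T$ be the group of lower triangular matrices with positive diagonal. Let $U\in\mathcal T$ satisfy $UU^\top\sim\mathcal W_p(n,I)$. Bartlett's decomposition gives $E[U^\top U]=B_0$, where $B_0=\operatorname{diag}(c_1,\dots,c_p)$. The James–Stein estimator has the constant risk
$$r_0=\log|B_0|-E[\log|UU^\top|].$$
Every minimax estimator therefore has risk at most $r_0$.

**Theorem 4.2** *Let $n\ge p$. There is $\kappa=\kappa(n,p)>0$ such that, for every $m\ge1$, each residual estimator with $\sup_\Sigma R(\delta,\Sigma)\le r_0+\kappa$ is inadmissible. In particular, no minimax residual estimator is admissible.*

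**Proof.** Suppose that $\delta$ is admissible and has risk at most $r_0+\kappa$, where $\kappa\le1$ is chosen below. We show that its leading divisor averages at most $c_1+3/4$ along almost every ray in direction $(1,0,\dots,0)$.

*Step 1: a convex potential.* Apply Lemma 3.1 with $T=I$ and $\varepsilon_j\to0$. The resulting measures $\mu_j$ satisfy $f_{\mu_j}\ge2^{-mp/2}f(Y|I)$ and $\rho(\mu_j)\to0$. Hence $J_{\mu_j}\to\delta^{-1}$ almost everywhere along a subsequence.

The functions $\log f_{\mu_j}$ are convex in $V$, with gradients $-J_{\mu_j}/2$. Normalize them to vanish at one point where the gradients converge. The tangent inequalities then bound them at every such point, and these points are dense. A subsequence therefore converges locally uniformly to a finite convex function $\phi$ (Rockafellar (1970), Theorem 10.9). Passing to the limit in the tangent inequalities gives $\delta^{-1}=-2\nabla\phi$ almost everywhere.

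Lemma 4.1 now applies with $r=r_0+1$. After changing $\delta$ on a null set, we have $\operatorname{tr}\delta^{-1}V\le C_*$ everywhere.

*Step 2: local averages.* This step is a quantitative form of the Hunt–Stein argument. For $g\in\mathcal T$, put $B(g)=g^\top\delta(gg^\top)^{-1}g$, so that $\operatorname{tr}B(g)\le C_*$. With $l(B,U)=L(UB^{-1}U^\top,I)$,
$$R(\delta,gg^\top)=E[l(B(gU),U)].$$
For a fixed matrix $B>0$, we have $E[l(B,U)]=r_0+L(B^{-1},B_0^{-1})$. Hence there is $c>0$ such that
$$E[l(B,U)]>r_0+c\,(B_{11}-c_1-\tfrac14)\qquad(B>0,\ \operatorname{tr}B\le C_*).\tag{4.2}$$

The function $E[l(B,U)\wedge\Lambda]$ extends continuously to the compact set $\{B\ge0:\operatorname{tr}B\le C_*\}$, taking the value $\Lambda$ at singular $B$. The open subsets on which it exceeds the right side of (4.2) increase with $\Lambda$ and cover this set. So (4.2) holds with $l\wedge\Lambda$ in place of $l$, for some $\Lambda=\Lambda(n,p)$.

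Being solvable, $\mathcal T$ has Reiter's property (see Bondar and Milnes (1981)): for any compact subset, there is a compactly supported probability density whose right translates by that subset are all arbitrarily close to it in total variation. We can therefore take $h\in\mathcal T$ with such a density, independent of $U$, so that the laws of $(hU,U)$ and $(h,U)$ differ by at most $c/(8\Lambda)$ on every event. For every $g$,
$$r_0+\kappa\ge E[l(B(ghU),U)\wedge\Lambda]\ge r_0+c\big(E[B_{11}(gh)]-c_1-\tfrac14\big)-\frac c8.$$
Choosing $\kappa=1\wedge(c/8)$, we get
$$E[B_{11}(gh)]\le c_1+\tfrac12\qquad(g\in\mathcal T).\tag{4.3}$$

*Step 3: averages over cubes.* For $z\in\mathbb R^{p-1}$, write $\bar z=(1,z^\top)^\top$. Parametrize the positive definite matrices by
$$V(s,z,W)=e^s\bar z\bar z^\top+\operatorname{diag}(0,W),\qquad W>0.$$
The coordinates $z$ and $W$ are absent if $p=1$. Put $\psi=-2\phi(V(s,z,W))$ and $b=e^s\bar z^\top\delta^{-1}\bar z$. Then $b$ equals $B_{11}$ at the Cholesky factor of $V(s,z,W)$. Also $0\le b\le C_*$, and $\partial_s\psi=b$ almost everywhere.

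Write $hh^\top=V(s_h,z_h,W_h)$. In (4.3), let $g$ be the identity matrix with its first column replaced by $e^{s/2}\bar z$. This gives
$$E[b(s+s_h,\ z+e^{-s/2}z_h,\ W_h)]\le c_1+\tfrac12.$$
Average over $z$ in a cube $Z$ of side $e^{-s_0/2}$, where $s_0\le s$. Since $b$ and $z_h$ are bounded, deleting the shift $e^{-s/2}z_h$ changes the average by at most $Ce^{-(s-s_0)/2}$.

Next integrate over $s_0\le s\le s_0+d$. By (4.1), replacing $(s_h,W_h)$ by $(0,I)$ changes $\psi$ by a bounded amount. With $\psi(s,z)=\psi(s,z,I)$, we obtain
$$\frac1{|Z|}\int_Z\{\psi(s_0+d,z)-\psi(s_0,z)\}\,dz\le(c_1+\tfrac12)d+C,\tag{4.4}$$
where $C$ is independent of $s_0$, $d$ and $Z$. Moreover, $V(s_0,z,I)$ and $V(s_0,z',I)$ are within a bounded factor of each other for $z,z'\in Z$. Thus the oscillation of $\psi(s_0,\cdot)$ on $Z$ is uniformly bounded.

*Step 4: individual rays.* Fix $d$ so large that the right side of (4.4) is at most $(c_1+3/4)d$, and such that $e^{d/2}$ is an integer. Let $z$ be uniform on a unit cube. Let $\mathcal F_i$ be generated by the partition into cubes of side $e^{-id/2}$, and put $M_i=E[\psi(id,z)|\mathcal F_i]$.

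By Step 3, $M_i-\psi(id,z)$ and $M_{i+1}-M_i$ are uniformly bounded, and
$$E[M_{i+1}-M_i\mid\mathcal F_i]\le(c_1+3/4)d.$$
The strong law for bounded martingale differences gives
$$\limsup_{s\to\infty}\psi(s,z)/s\le c_1+3/4\quad\text{for almost every }z.$$

Finally, take $\gamma=(1,0,\dots,0)$. For almost every $Y$, the vector $h_1$ is proportional to such a $\bar z$. The matrix $Y_s^\top Y_s=V+(e^s-1)\ell_1h_1h_1^\top$ stays within a bounded factor of $V(s,z,I)$. Hence $A_\gamma(s,Y)=\psi(s,z)-c_1s+O(1)$ for almost every $Y$, and
$$\limsup_{s\to\infty}A_\gamma(s,Y)/s\le3/4<mp.$$
Theorem 3.2 shows that $\delta$ is inadmissible, a contradiction. $\square$

## 5 Extensions

### 5.1 Linear mixed models

Replace the law of $X_i$ in (1.1) by $\mathcal N_p(0,\Sigma+\Sigma_A)$, with unknown $\Sigma_A\ge0$. All the admissibility and inadmissibility results above remain true for estimation of $\Sigma$.

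Indeed, if $\delta'$ dominates $\delta$ in (1.1), strict convexity makes $(\delta+\delta')/2$ strictly better at every parameter value. This persists after averaging over $\theta_i\sim\mathcal N_p(0,\Sigma_A)$. Conversely, the proof of Theorem 3.3 uses the risk of $\delta'$ only through (3.9), which is the risk inequality at $\Sigma_A=tI-\Sigma$.

### 5.2 The intrinsic loss

Tsukuma and Kubokawa (2014) introduced the loss
$$L_V(\delta,\Sigma)=\operatorname{tr}K\delta V^+\delta-2\operatorname{tr}\delta V^++\operatorname{tr}\Sigma V^+,$$
where $V^+$ is the Moore–Penrose inverse. The last term is integrable when $|n-p|\ge2$.

**Proposition 5.1** *Let $n\ge p+2$, and let $\delta(V)>0$ have finite risk under $L_V$. The following hold for this loss.*

(a) *Under the assumptions of Theorem 2.1(a), $\delta$ is dominated by the solution $\delta_\tau\ge0$ of*
$$\delta_\tau V^{-1}\delta_\tau=\delta V^{-1}\delta-\tau S.$$
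*Here $\tau\ge0$ maximizes $N\tau+2\operatorname{tr}\delta_\tau V^{-1}$ subject to the right side being nonnegative definite.*

(b) *If $\delta\ge cV$ for some $c>0$, then Theorem 3.2 holds for $\delta$.*

**Proof.** Finite risk implies $E[\operatorname{tr}K\delta V^{-1}\delta]<\infty$.

(a) By Lemma 2.1, the reduction in risk is at least $E[N\tau+2\operatorname{tr}(\delta_\tau-\delta)V^{-1}]$. As a function of $\tau$, the integrand is strictly concave and vanishes at zero, where its derivative is $N-\operatorname{tr}\delta^{-1}S$. The rest is as in Theorem 2.1.

(b) The loss enters the proof of Theorem 3.2 only through (3.5) and the integrability of $\operatorname{tr}K\delta$. The latter holds because $c\delta\le\delta V^{-1}\delta$. Redefine $\delta_\Gamma>0$ by
$$\delta_\Gamma V^{-1}\delta_\Gamma=\delta V^{-1}\delta+\frac c2\,\delta^{1/2}\Gamma\delta^{1/2}.$$
By invariance we may compute with $V=I$. Then $\delta_\Gamma^2\ge\delta^2/2$, so $\delta_\Gamma\ge\delta/\sqrt2$. The difference $\Delta=\delta_\Gamma-\delta$ satisfies
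$$\delta_\Gamma\Delta+\Delta\delta=\frac c2\,\delta^{1/2}\Gamma\delta^{1/2}.$$
Taking the trace against $\delta^{-1}\Delta$ gives $\|\delta^{1/2}\Delta\delta^{-1/2}\|\le c\|\Gamma\|/\sqrt2$, and hence $\operatorname{tr}\delta^{-1}\Delta^2\le c\|\Gamma\|^2/2$. Taking the trace against $\delta^{-1}$ gives $2\operatorname{tr}\Delta+\operatorname{tr}\delta^{-1}\Delta^2=(c/2)\operatorname{tr}\Gamma$. Therefore $L_V(\delta_\Gamma,\Sigma)-L_V(\delta,\Sigma)$ is at most $c/2$ times the right side of (3.5). $\square$

For $p\ge n+2$, these conclusions carry over to orthogonally invariant estimators with the same range as $V$, after exchanging $n$ and $p$. To see this, condition on the row space of $Y$. Let $H_1$ and $H_0$ be orthonormal bases of that space and its complement, chosen as functions of the space, and put $\Omega^{-1}=H_1^\top KH_1$.

The matrix $YH_1$ has conditional density proportional to $|\det A|^{p-n}\exp(-\frac12\operatorname{tr}A\Omega^{-1}A^\top)$, so $H_1^\top VH_1\sim\mathcal W_n(p,\Omega)$. As observed by Tsukuma and Kubokawa (2014), the rows of $XH_1$ given $(Y,XH_0)$ are independent normal with covariance $\Omega$. Their means depend on $Y$ only through its row space. Finally, the intrinsic loss of $H_1\delta_0H_1^\top$ equals that of $\delta_0$ as an estimator of $\Omega$, up to a term free of $\delta_0$.

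Every improvement in the exchanged model thus applies conditionally. In particular, Proposition 5.1(a) gives an explicit truncated estimator that dominates the Dey–Srinivasan type estimator under the intrinsic loss whenever $|n-p|\ge2$.
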